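# Automata, Competition and the Memory Needed for the Ideal Free Distribution

Claude

*Autonomous unpublished manuscript*

A solitary forager that finds each flower either full or empty needs a large memory in order to forage almost optimally. We show that a large population of competing foragers escapes this limit. The bees are identical finite automata with chance moves, which start together and observe only their own payoffs. The full-flower probabilities in $k$ patches are unknown Lipschitz functions of the distribution of the bees, bounded away from 0 and 1. Suppose that crowding lowers the probability in each patch at a rate of at least $\kappa$, and that the Ideal Free Distribution gives each patch a share of at least $\theta$. Then, for fixed $k$, a number of states of order $\kappa^{-1}\log(1/\theta)$ lets the population settle within any prescribed distance of that distribution. Greater accuracy calls for other transition probabilities, more time and more bees, but for no further states. For $\kappa\le 1/4$ this order is best possible. The same number of states suffices for every target distribution with shares of at least $\theta$ that depends continuously on the payoffs at such distributions. An irreversible choice is indispensable: automata whose states all communicate need a memory that grows with the accuracy.

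## 1. Introduction

Consider a population of bees foraging on several patches. A visit yields a full flower or an empty one, and the chance of a full flower falls as the patch becomes crowded. No bee knows these chances, and no bee can see or count the others. The population is at the Ideal Free Distribution (IFD: Fretwell & Lucas, 1969) if all occupied patches offer the same chance and no other patch offers a better one. How much memory must a bee have for the population to get there?

Thuijsman *et al.* (1995) argued that little is needed. In their view competition allows boundedly rational animals to forage optimally, although the same animals, tested alone, merely visit the sources in proportion to the reward probabilities (the Matching Law). They examined two strategies. The $\epsilon$-sampling strategy leads to the IFD, but it does so with noise-free payoffs and a real number kept in memory. The failures strategy is a finite automaton, but under competition they obtained for it only a static existence result. They left open what general foraging automata can achieve.

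There is good reason to expect a negative answer. Near the IFD the patches are almost equally good, and an automaton with $m$ states cannot reliably distinguish two probabilities that differ by much less than $1/m$, however long it samples (Hellman & Cover, 1970; Cover & Hellman, 1970). This suggests that a population of such automata must miss the IFD by about $1/m$.

We show that this is not so. We allow chance moves, let all bees start together, and assume that the reward probabilities are Lipschitz and bounded away from 0 and 1. If there is competition, and if each patch is to receive at least a fixed share of the bees, then a *fixed* number of states brings a sufficiently large population as close to the IFD as one wishes. For weak competition the number of states needed is inversely proportional to its strength. In this precise sense competition is a substitute for memory.

The IFD is one case of a general characterization. Take any rule that assigns to the environment a distribution with the given minimum shares, and that depends only on the payoffs at such distributions. Bees that eventually settle can approximate this rule if and only if it is continuous, and then the same fixed number of states is enough.

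The reason is that a population can remember what an individual cannot. If each bee carries one bit, the fraction of bees whose bit is set is a real number. By crowding a patch according to their bits, the bees make this number perceptible to each other, though only through noise and an unknown distortion. The main step of the proof removes both with boundedly many states. The population can then carry out analog computations of arbitrary precision.

Section 2 gives the model and the main theorem, which is proved in Sections 3 and 4. Section 5 shows that competition, minimum shares and irreversibility are all necessary. Section 6 discusses related literature and the limitations of the result.

## 2. Foraging Automata

There are $k\ge2$ patches. Let $\Delta$ be the set of distributions $x=(x_1,\dots,x_k)$ over the patches, let $\Delta_\theta=\{x\in\Delta: x_i\ge\theta\text{ for all }i\}$, and write $|x|=\sum_i|x_i|$. For $u\in[-1,1]$ put
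$$e(u)=\left(\tfrac{1+u}{2},\tfrac{1-u}{2},0,\dots,0\right).$$
We fix $\delta\in(0,1/4]$ and $\Lambda\ge1$.

DEFINITION 2.1. *An environment is a map $p:\Delta\to[\delta,1-\delta]^k$ with $|p_i(x)-p_i(x')|\le\Lambda|x-x'|$ for all $i,x,x'$. It has competition at least $\kappa>0$ if*
$$p_1(e(-u))-p_1(e(u))\ge\kappa u\qquad\text{for }0\le u\le1. \tag{1}$$

Here $p_i(x)$ is the probability of a success (a full flower) in patch $i$ when the bees are distributed according to $x$. With the supremum distance the environments form a compact set. Note that (1) forces $\kappa<1$.

The standard case is $p_i(x)=f_i(x_i)$, where
$$f_i(s)-f_i(t)\ge\kappa(t-s)\qquad\text{for }s<t. \tag{2}$$
Condition (1) is weaker, and it allows the patches to affect each other.

DEFINITION 2.2. *A foraging automaton consists of a finite set of states $S$, partitioned into $S_1,\dots,S_k$, an initial distribution $\mu_0$, and stochastic matrices $T^0,T^1$ on $S$. A bee in a state of $S_i$ visits patch $i$. It then moves according to $T^1$ after a success and according to $T^0$ after a failure. A state is final if both matrices leave it fixed. The automaton is settling if from every state some final state can be reached by transitions of positive probability.*

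In a continuum of bees, the distribution $\mu_t$ of states and the distribution $x(t)$ over the patches evolve by
$$x_i(t)=\mu_t(S_i),\qquad \mu_{t+1}=\sum_i\sum_{s\in S_i}\mu_t(s)\big[p_i(x(t))\,T^1(s,\cdot)+(1-p_i(x(t)))\,T^0(s,\cdot)\big]. \tag{3}$$
In a population of $n$ bees, the initial states are drawn independently from $\mu_0$ and $x(t)$ is the empirical distribution. Given the current states, the payoffs and moves of different bees are independent.

LEMMA 2.3. *For a settling automaton the final distribution $x^\infty(p)=\lim_t x(t)$ of the continuum exists and is continuous in $p$. In a population of $n$ bees all bees settle almost surely. As $n\to\infty$, their final distribution tends to $x^\infty(p)$ in probability, uniformly in $p$.*

*Proof.* Whatever the others do, a bee reaches a final state within $|S|$ stages with a probability bounded away from 0. So the expected unsettled fraction decreases geometrically, uniformly in $p$ and $n$. After any stage, $x$ can change by at most twice the fraction then unsettled. Thus $x^\infty$ is a uniform limit of the continuous functions $p\mapsto x(t)$.

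With $n$ bees, the next empirical distribution of states differs from the right-hand side of (3) by at most $\sqrt{|S|/n}$ in expectation. That right-hand side is Lipschitz in $\mu_t$, uniformly in $p$. Hence at each fixed stage the expected distance from the continuum is $O(n^{-1/2})$. Now choose a stage at which the expected unsettled fraction is small. □

It is therefore enough to study the continuum. Let $E$ be a set of environments. A *target* on $E$ is a map $\Phi:E\to\Delta_\theta$ such that $\Phi(p)=\Phi(q)$ whenever $p$ and $q$ agree on $\Delta_\theta$. The automaton may be designed for $E$ and $\Phi$, but it is not told $p$.

THEOREM 2.4. *For each $k$ there is a constant $M_k$ with the following property. Let $0<\theta\le1/(2k)$, let $E$ be a compact set of environments with competition at least $\kappa$, and let $\Phi:E\to\Delta_\theta$ be a target. Then the following statements are equivalent.*

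(i) *$\Phi$ is continuous.*

(ii) *For every $\eta>0$ there is a settling automaton with $|x^\infty(p)-\Phi(p)|\le\eta$ for all $p\in E$.*

(iii) *For every $\eta>0$ there is such an automaton with at most $M_k\,\kappa^{-1}\log(1/\theta)$ states.*

The bound in (iii) does not depend on $\eta$, $\Phi$, $\delta$ or $\Lambda$. Clearly (iii) implies (ii), and (ii) implies (i) by Lemma 2.3. The remaining implication is proved in Section 4.

COROLLARY 2.5. *Let $0<\theta\le1/(2k)$. Statement* (iii) *holds in each of the following cases.*

(a) *$E$ consists of all environments satisfying* (2) *that have an IFD in $\Delta_\theta$, and $\Phi(p)$ is that IFD.*

(b) *$E$ is a compact set of environments with competition at least $\kappa$, in each of which the total harvest $\sum_i x_ip_i(x)$ has a unique maximizer $\Phi(p)$ over $\Delta_\theta$.*

*Proof.* A point of $\Delta_\theta$ is an IFD if and only if all the $p_i$ are equal there. By (2) there is at most one such point, since passing to another would lower some $p_i$ and raise some $p_j$. In both cases $\Phi(p)$ is determined by $p$ on $\Delta_\theta$, and its defining property is preserved under limits. Hence $E$ is compact in (a) as well, and in both cases $\Phi$ has a closed graph and is continuous. □

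In case (a) the final success probabilities differ by at most $2\Lambda\eta$. So no bee in the continuum could raise its long-run intake by more than this amount, even with complete information and unlimited memory.

## 3. The Signalling Strategy

We first show that a population with boundedly many states can integrate differential equations to any precision. Write $\rho_i(z)=2p_i(z)-1$ for $1\le i\le k$, and $\rho_0=y_0=1$.

DEFINITION 3.1. *A program of size $D\ge2k$ is a system*
$$\begin{aligned}
\frac{dy_d}{d\tau}&=\sum_{a,b=0}^{D}\ \sum_{i=0}^{k}K^d_{abi}\,y_a\,y_b\,\rho_i(z)&&(1\le d\le D),\\
\frac{dz_i}{d\tau}&=\left(\tfrac12+y_i\right)-z_i\sum_{j=1}^k\left(\tfrac12+y_j\right)&&(1\le i\le k),\\
\frac{dr_i}{d\tau}&=\lambda\, r_0\left(\tfrac12+y_{k+i}\right)&&(1\le i\le k),
\end{aligned} \tag{4}$$
*where $r=(r_1,\dots,r_k)$ and $r_0=1-\sum_{i\ge1} r_i$. The real coefficients $K^d_{abi}$, the number $\lambda>0$ and the initial values $y(0)$, $z(0)\in\Delta$ and $r(0)=0$ do not depend on $p$.*

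One should think of $z$ as a distribution that the bees are trying out, and of $r_i$ as the fraction that has decided on patch $i$.

THEOREM 3.2. *Let $0<\theta\le1/4$ and let $E$ be a set of environments with competition at least $\kappa$. Suppose that for every $p\in E$ a given program has a solution on $[0,\bar\tau]$ with $|y_a|\le(1-\theta)/2$ for $1\le a\le D$. Then for every $\eta>0$ there is a settling automaton with*
$$|x^\infty(p)-r(\bar\tau)|\le r_0(\bar\tau)+\eta\qquad\text{for all }p\in E.$$
*It has at most $M\kappa^{-1}\log(1/\theta)$ states, where $M$ depends only on $k$ and $D$.*

The proof occupies the rest of this section. Put
$$\gamma=\theta/1000,\qquad N=\lceil 250\,\kappa^{-1}\log(2/\gamma)\rceil .$$

### SIGNALS AND TESTS

Each bee carries a *record*, which consists of

- three bits $C_1,C_2,C_3$;
- four bits $Y_a,W_a,G_a,V_a$ for each $a=1,\dots,D$;
- a trial patch $Z\in\{1,\dots,k\}$ and a decision $R\in\{0,1,\dots,k\}$, where 0 means undecided.

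Bits take the values $\pm1$, and the corresponding lower-case letters denote their population means. We write $z_i$ and $r_i$ for the fractions with $Z=i$ and $R=i$. We shall see that these $y,z,r$ follow the program.

The following $3+3D$ quantities are called *signals*:
$$c_1,\quad c_2,\quad c_3,\qquad w_a,\quad \frac{2y_a-v_a}{3},\quad \frac{g_a+16w_a}{17}.$$
In each signal the absolute values of the coefficients add up to 1.

Time is divided into *rounds*. A round has two stages for each signal and one *trial stage*. In a round a bee is either *idle* or *busy*.

An idle bee visits patch $Z$ at the trial stage. At the first stage of a signal $u$, it selects one of the bits occurring in $u$, with probability equal to the absolute value of its coefficient, and multiplies that bit by the sign of the coefficient. It visits patch 1 if the product is $+1$ and patch 2 otherwise. At the second stage it does the same with the two patches interchanged. If all bees are idle, the distributions at these three stages are $z$, $e(u)$ and $e(-u)$.

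A busy bee can make two kinds of observation. At stages not needed for them it visits patch 1.

To obtain $\mathrm{Trial}_i$, it visits patch $i$ once at the trial stage and notes $+1$ for a success and $-1$ for a failure. Among idle bees the result has mean $\rho_i(z)$.

To obtain $\mathrm{Test}(u)$, it starts a counter at 0 and, round after round, visits patch 1 at both stages of $u$. It adds 1 after a failure followed by a success, and subtracts 1 after a success followed by a failure. When the counter reaches $\pm N$, its sign is the result.

Let $\ell(q)=\log(q/(1-q))$. If the others are idle and $u$ is constant, the gambler's ruin formula shows that $\mathrm{Test}(u)$ has mean
$$\Psi(u)=\tanh\left(\tfrac N2\big[\ell(p_1(e(-u)))-\ell(p_1(e(u)))\big]\right).$$
The function $\Psi$ depends on the unknown environment, but it is odd, and it is Lipschitz uniformly in $p$. Since $\ell'\ge4$, condition (1) gives $\Psi(u)\ge\tanh(2N\kappa u)$ for $u\ge0$. Using $\tanh s\ge1-2e^{-2s}$ and the concavity of $\tanh$ on $[0,\infty)$, we obtain
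$$\Psi(u)\ge(1-\gamma)\min\{1000u,1\}\qquad\text{for }0\le u\le1. \tag{5}$$
Note that $1-\gamma\ge0.999$. We abbreviate
$$\mathrm{Read}_a=\mathrm{Test}\left(\frac{g_a+16w_a}{17}\right),\qquad o_a=\Psi\left(\frac{g_a+16w_a}{17}\right),$$
and we put $Y_0=\mathrm{Read}_0=\mathrm{Trial}_0=1$.

### THE AUTOMATON

Take a small $\zeta\in(0,1/2]$ and put
$$\alpha=\zeta/3,\qquad\beta=\zeta^2/90,\qquad\sigma=\zeta^3.$$
The record is changed by the following *operations*, each of which has a *rate*.

(i) At rate $\alpha$ each: $C_1:=-\mathrm{Test}(c_3)$, $C_2:=\mathrm{Test}(c_1)$ and $C_3:=\mathrm{Test}(c_2)$.

(ii) For each $a$, at rate 1 each: $W_a:=C_1\cdot\mathrm{Test}(w_a)$, $W_a:=\mathrm{Test}((2y_a-v_a)/3)$ and $G_a:=\mathrm{Read}_a$. At rate $\beta$: $V_a:=\mathrm{Read}_a$.

(iii) For each nonzero coefficient $K=K^d_{abi}$:
$$Y_d:=\operatorname{sign}(K)\cdot Y_a\cdot\mathrm{Read}_b\cdot\mathrm{Trial}_i,$$
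at rate $\sigma|K|/2$ if $b\ge1$ and at rate $\sigma|K|$ if $b=0$. Let $\sigma L_d$ be the sum of these rates for a given $d$. In addition, at rate $\sigma L_d$: $Y_d:=\mathrm{Read}_d$.

(iv) For each patch $i$, at rate $\sigma$: if $\mathrm{Read}_i=+1$, then $Z:=i$. At rate $\sigma\lambda$: if $\mathrm{Read}_{k+i}=+1$ and $R=0$, then $R:=i$.

Now take a very small $\epsilon>0$. At the start of a round, an idle bee begins each operation with probability $\epsilon$ times its rate. It is then busy until the end of the round in which its observations are complete, and only then does it change its record. Alternatively, with probability $\epsilon^2$, an idle bee with $R\ne0$ enters a final state in patch $R$.

All bees start at the beginning of a round, with $R=0$. The rest of the record is drawn so that $y$ and $z$ have the initial values of the program and
$$(c_1,c_2,c_3)=(0.3,\ 0.001,\ -0.5),\qquad w_a=g_a=0,\qquad v_a=2y_a.$$

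Apart from the $k$ final states, a state lists the record, the position in the round, the patch being visited, the current operation, the counter and at most two stored payoffs. Only the range of the counter depends on anything other than $k$ and $D$. Since $N=O(\kappa^{-1}\log(1/\theta))$, the number of states is as claimed. The parameters $\zeta$ and $\epsilon$ enter only the transition probabilities. The automaton is settling, because a bee can always finish its operation, take a decision and enter a final state.

### THE MEAN DYNAMICS

Let $\nu$ denote the distribution of records, where a settled bee is regarded as keeping its last record. Consider the idealized process in continuous time in which every operation is carried out instantaneously at its rate. In this process the observations are independent of each other and of the bee's record. Their means are $\Psi(u)$ and $\rho_i(z)$, with $u$ and $z$ computed from the current $\nu$. This defines an equation $\nu'=\mathcal G(\nu)$ on a simplex, with $\mathcal G$ Lipschitz uniformly in $p$.

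LEMMA 3.3. *Fix $\bar t$ and all parameters other than $\epsilon$. For $j\le\bar t/\epsilon$, the distribution $\nu_j$ of records at the start of round $j$ is within $O(\epsilon)$ of the solution $\nu(\epsilon j)$, uniformly in $p$.*

*Proof.* In each round a counter goes up with probability at least $\delta^2$, whatever the others do. So a test ends within the next $2N$ rounds with probability at least $\delta^{4N}$, and the duration of an operation has a geometric tail. Consequently the busy fraction is always $O(\epsilon)$, and $\nu_{j+1}-\nu_j=O(\epsilon)$. The settled fraction in round $j$ is at most $\epsilon^2(j+1)$.

Let $j\le\bar t/\epsilon$. At each stage of round $j+s$, the distribution over the patches differs by $O(\epsilon(1+s))$ from the one produced by idle bees with records distributed as $\nu_j$. Couple an operation begun in round $j$ with its idealized version at $\nu_j$. Summing over $s$ against the geometric tail, we find that the two results differ with probability $O(\epsilon)$.

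All but a fraction $O(\epsilon)$ of the bees are free to begin an operation in round $j$. Hence the operations begun in that round eventually change the distribution of records by $\epsilon\mathcal G(\nu_j)+O(\epsilon^2)$. At any time the unfinished operations account for $O(\epsilon)$. Therefore
$$\nu_j=\nu_0+\epsilon\sum_{l<j}\mathcal G(\nu_l)+O(\epsilon),$$
and Gronwall's inequality gives the result. □

We now study the idealized process. An operation that overwrites a bit adds to the derivative of its mean the rate times the difference between the new mean and the old one. Operations (i) and (ii) thus give
$$c_1'=\alpha(-\Psi(c_3)-c_1),\qquad c_2'=\alpha(\Psi(c_1)-c_2),\qquad c_3'=\alpha(\Psi(c_2)-c_3), \tag{6}$$
and, omitting the index $a$,
$$w'=c_1\Psi(w)+\Psi\left(\frac{2y-v}{3}\right)-2w,\qquad g'=o-g,\qquad v'=\beta(o-v). \tag{7}$$
Put $\hat y_a=o_a/2$ and $\hat y_0=1$. In the slow time $\tau=\sigma t$, operations (iii) and (iv) give
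$$\begin{aligned}
\frac{dy_d}{d\tau}&=\sum_{a,b,i}K^d_{abi}\,y_a\,\hat y_b\,\rho_i(z)+2L_d(\hat y_d-y_d),\\
\frac{dz_i}{d\tau}&=\left(\tfrac12+\hat y_i\right)-z_i\sum_{j=1}^k\left(\tfrac12+\hat y_j\right),\\
\frac{dr_i}{d\tau}&=\lambda r_0\left(\tfrac12+\hat y_{k+i}\right).
\end{aligned} \tag{8}$$
If $\hat y$ were equal to $y$, this would be the program (4). We show that the two agree on average, whatever the shape of $\Psi$.

### AMPLIFYING A SMALL DIFFERENCE

When $c_1$ is positive the bees tend to follow the majority opinion $w$, and when it is negative they tend to oppose it. The next lemma says that these two moods alternate.

LEMMA 3.4. *Every time interval of length $10/\alpha$ contains an interval on which $c_1\le-0.3$ and a later interval on which $c_1\ge0.3$, both of length at least $0.4/\alpha$.*

*Proof.* Rescale time so that $\alpha=1$, and define $c_j$ for all integers $j$ by $c_{j+3}=-c_j$. Since $\Psi$ is odd, (6) becomes $c_{j+1}'=\Psi(c_j)-c_{j+1}$ for all $j$. Suppose that at time $t_j$
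$$c_{j-1}\ge0.3,\qquad c_j=0.001,\qquad c_{j+1}\le-0.5. \tag{9}$$
This holds for $j=2$ with $t_2=0$.

As long as $c_{j+1}\le-0.001$ we have $c_{j-2}\ge0.001$. During this period (5) gives successively, at time $t_j+s$,
$$c_{j-1}\ge0.999-0.699e^{-s},\qquad c_j\ge0.999-0.998e^{-s},$$
$$0.999-c_{j+1}\le c_{j+1}'\le1-c_{j+1}.$$
Hence $c_{j+1}$ reaches $-0.001$ at some $s$ with $1.5/1.001\le e^s\le1.999$. At that moment $c_{j-1}\ge0.53$ and $c_j\ge0.33$.

In the next $0.003$ units of time these two variables fall by at most $0.006$. Meanwhile $c_{j+1}$ rises at speed at least $0.998$ until it equals $0.001$. Since $c_{j+2}=-c_{j-1}$, condition (9) then holds for $j+1$. We have $0.4\le t_{j+1}-t_j\le1$, and $c_{j-1}\ge0.3$ throughout $[t_j,t_{j+1}]$.

Every interval of length 10 contains $[t_j,t_{j+4}]$ for some $j\equiv5\pmod 6$. Then $[t_j,t_{j+1}]$ and $[t_{j+3},t_{j+4}]$ are as required. □

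Opposing the majority erases any old opinion. Following it then magnifies whatever bias is present, however small. The bit $G$ preserves the verdict while the next one is being formed.

LEMMA 3.5. *If $2y-v\ge\zeta$ throughout a time interval $[t-30/\zeta,\,t]$, then $o(t)\ge1-\gamma$. If $2y-v\le-\zeta$ throughout this interval, then $o(t)\le-(1-\gamma)$.*

*Proof.* Equations (7) are unchanged when $w,g,v,y$ all change sign, so it suffices to prove the first statement. By (5) we have $\Psi((2y-v)/3)\ge\zeta$ on the interval. Its length is $10/\alpha$, so Lemma 3.4 provides two subintervals $I$ and $I'$, each of length at least $1.2/\zeta$.

On $I$ we have $w'\ge\zeta$ whenever $w\le0$, because then $c_1\Psi(w)\ge0$. So $w\ge0$ at the end of $I$. At $w=0$ we have $w'\ge\zeta$ for any value of $c_1$. Hence $w\ge0$ from then until time $t$.

On $I'$, inequality (5) gives $c_1\Psi(w)\ge2w$ for $0\le w\le1/8$, so that $w'\ge\zeta$ in this range. After at most $1/(8\zeta)$ units of time we therefore have $w\ge1/8$ for the rest of $I'$, which lasts at least 2 units. During that period $(g+16w)/17\ge1/17$, and so $g'\ge0.999-g$. Thus $g>1/2$ at the end of $I'$.

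Whenever $g\ge1/2$ and $w\ge0$ we have $(g+16w)/17\ge1/34$, and hence $o\ge1-\gamma$. In particular $g$ cannot fall below $1/2$ before time $t$, and the result follows. □

LEMMA 3.6. *Let $\zeta$ be sufficiently small, depending only on the program and on $\theta$. If $|y_a|\le\frac12-\gamma$ up to slow time $\tau$, then*
$$\left|\int_0^\tau(\hat y_a-y_a)\,d\tau\right|\le(90+\tau)\zeta. \tag{10}$$

*Proof.* Omit the index $a$, let primes denote derivatives in $t$, and put $f=2y-v$. Then $f(0)=0$. By (8) we have $y'=O(\sigma)$, so $|2y'|\le\beta\gamma$ for small $\zeta$. Hence $|f'|\le3\beta$, and $f$ changes by at most $\zeta$ in $30/\zeta$ units of time.

Suppose that $f(t)>2\zeta$. Then $t>30/\zeta$ and $f\ge\zeta$ on $[t-30/\zeta,t]$, so $o(t)\ge1-\gamma$ by Lemma 3.5. Also $v(t)<2y(t)\le1-2\gamma$. Thus $v'(t)\ge\beta\gamma$ and $f'(t)\le0$. It follows that $f$ never exceeds $2\zeta$. In the same way $f\ge-2\zeta$.

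Finally, $2(\hat y-y)=(o-v)-f$, and $o-v=(\sigma/\beta)\,dv/d\tau=90\zeta\,dv/d\tau$. Integrating, and using $|v|\le1$, we obtain (10). □

*Proof of Theorem* 3.2. Consider the solution of (8) up to time $\bar\tau$, or up to the first time at which some $|y_a|$ equals $\frac12-\gamma$ if that is earlier. The right-hand sides of (8) and (4), evaluated along this solution, differ by a finite sum of terms $\varphi(\tau)(\hat y_b-y_b)$. Each $\varphi$ is a Lipschitz function of $(y,z,r)$. By (8) it is therefore bounded and Lipschitz in $\tau$, with constants independent of $\zeta$ and $p$. Integration by parts and (10) show that the integral of each such term from time 0 is $O(\zeta)$.

By Gronwall's inequality the solution of (8) is within $O(\zeta)$ of that of (4), uniformly in $p$. The latter has $|y_a|\le\frac12-\frac\theta2$. So for small $\zeta$ the value $\frac12-\gamma$ is never reached, and the estimate holds up to $\bar\tau$.

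Choose first $\zeta$, and then $\epsilon$ by Lemma 3.3 with $\bar t=\bar\tau/\sigma$. In round $\lfloor\bar t/\epsilon\rfloor$ the vector $\tilde r$ of fractions that have decided on the various patches can thus be brought within $\eta/2$ of the program's $r(\bar\tau)$. A decision is never revised, and each bee ends in the patch on which it has decided. Hence $x_i^\infty\ge\tilde r_i$ for all $i$, and
$$|x^\infty-\tilde r|=1-\sum_i\tilde r_i\le r_0(\bar\tau)+\eta/2 .$$
The theorem follows. □

It matters that a bee goes on signalling long after it has decided. By the time so many bees have settled that the signals break down, almost all decisions have been taken.

## 4. Programs for a Given Target

As an example, take two patches in case (a) of Corollary 2.5, and let $x^*$ be the share of patch 1 at the IFD. Start from $y=0$ and $z=(\frac12,\frac12)$, and let
$$\frac{dy_1}{d\tau}=y_5-y_1+\frac{\rho_1(z)-\rho_2(z)}{8\Lambda},\qquad\frac{dy_5}{d\tau}=y_1-y_5,$$
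with $y_3=y_1$ and $y_2=y_4=-y_1$. Then $z_1=\frac12+y_5$. Put $\xi=\frac12+y_1$ and suppose, say, that $x^*\ge\frac12$.

For $z_1\le x^*$ the payoff term lies between $\frac{\kappa}{2\Lambda}(x^*-z_1)$ and $x^*-z_1$. Hence the region $\frac12\le z_1\le\xi\le x^*$ is invariant. The derivative of $\xi+z_1$ equals the payoff term, which is at least $\frac{\kappa}{4\Lambda}(2x^*-\xi-z_1)$. So $\xi$ tends to $x^*$ exponentially. With a small $\lambda$ and a large $\bar\tau$, Theorem 3.2 yields the IFD to any accuracy.

For a general target we must keep the size of the program bounded as the accuracy increases. The following lemma is a variant of a construction of Boshernitzan (1986). We include a proof in the form that we need.

LEMMA 4.1. *Every continuous function $f$ on $[0,\bar\tau]$ can be approximated uniformly by one coordinate of a solution of an autonomous system of seven differential equations whose right-hand sides are polynomials of degree at most two.*

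*Proof.* Given $\eta>0$, divide the interval into $J$ cells of equal length $h$, on each of which $f$ varies by at most $\eta$. Let $d_j$ be the increment of $f$ over cell $j$.

Since $e$ is transcendental, the numbers $e^{j-1/2}$, $1\le j\le J$, are linearly independent over the rationals. By Kronecker's theorem the vectors $(\omega e^{j-1/2})_j$, $\omega\in\mathbb R$, are dense modulo $2\pi$. Choose $\omega$ with $|\eta\cos(\omega e^{j-1/2})-d_j|\le\eta/J$ for all $j$. Put
$$\phi(\tau)=\omega e^{\tau/h},\qquad \chi(\tau)=\chi_0\,e^{-B\cos(2\pi\tau/h)},\qquad F(\tau)=f(0)+\eta\int_0^\tau\chi\cos\phi,$$
where $\chi_0$ makes the integral of $\chi$ over a cell equal to 1.

As $B\to\infty$, the mass of $\chi$ concentrates at the midpoints of the cells. So for large $B$ the increment of $F$ over cell $j$ is within $2\eta/J$ of $d_j$. Inside a cell $F$ varies by at most $\eta$. Hence $|F-f|\le4\eta$.

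The seven functions $\cos(2\pi\tau/h)$, $\sin(2\pi\tau/h)$, $\chi$, $\phi$, $\cos\phi$, $\sin\phi$ and $F$ have derivatives that are polynomials of degree at most two in these same functions. □

*Proof of Theorem* 2.4. It remains to show that (i) implies (iii). Let $0<\eta\le\theta/4$.

*Step 1: a formula for the target.* The restrictions to $\Delta_\theta$ of the environments in $E$ form a compact space. Since $E$ is compact, $\Phi$ induces a continuous function on this space. Consider the finite sums
$$L(p)=\sum_j l_j\,\rho_{i_j}(x^j),\qquad l_j\in\mathbb R,\quad x^j\in\Delta_\theta .$$
The linear combinations of the functions $e^{L(p)}$ form an algebra that contains the constants and separates points. By the Stone–Weierstrass theorem there are such sums $L^1,\dots,L^J$ and numbers $a_{il}$ for which
$$\tilde\Phi_i(p)=\frac1k+\sum_{l=1}^J a_{il}\,e^{L^l(p)}$$
satisfies $|\tilde\Phi(p)-\Phi(p)|\le\eta$ on $E$.

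*Step 2: evaluating the formula.* We use $3k+1$ continuous control functions of $\tau$ that do not depend on $p$, namely $\xi_1,\dots,\xi_k$, $u_1,\dots,u_k$ and $s_0,\dots,s_k$. With primes now denoting derivatives in $\tau$, consider
$$\begin{aligned}
z_i'&=\xi_i-z_i\sum_j\xi_j,&\qquad q'&=q\sum_i u_i\,\rho_i(z),\\
A_i'&=s_i\,q+s_0A_i,& r_i'&=\lambda r_0X_i,
\end{aligned} \tag{11}$$
where $X_i=1/k+A_i$. Initially $z=x^0=(1/k,\dots,1/k)$, $q=1$, $A=0$ and $r=0$.

By taking $\xi=z+z'$ we can move $z$ along any smooth path in $\Delta_\theta$ with $|z'|\le\theta/4$, pausing wherever we wish. All $\xi_i$ then lie in $[3\theta/4,\,1-3\theta/4]$. The other controls are zero except during the pulses described now.

While $z$ pauses at $x^j$, a pulse of $u_{i_j}$ with integral $l_j$ multiplies $q$ by $\exp(l_j\rho_{i_j}(x^j))$. Finitely many such pulses take $q$ from 1 to $e^{L^1(p)}$. Next, pulses of $s_i$ with integrals $a_{i1}/B$ add $a_{i1}e^{L^1(p)}/B$ to $A_i$. Repeating the pulses of the $u_i$ with opposite signs then returns $q$ to 1.

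Do the same for $L^2,\dots,L^J$, and move $z$ back to $x^0$. We choose $B>1$ so large that $|A_i|\le1/(2k)$ throughout, for every $p$. Finally, a nonnegative pulse of $s_0$ with integral $\log B$ multiplies each $A_i$ by a factor that increases from 1 to $B$.

From some time $\tau_1$ onwards we thus have $X=\tilde\Phi(p)$ and $z=x^0$. Before the last pulse each $X_i$ lies in $[1/(2k),3/(2k)]$, and during it each $X_i$ lies between $1/k$ and $\tilde\Phi_i(p)$. So all $X_i$ stay in $[3\theta/4,\,1-3\theta/4]$.

Choose $\lambda$ with $\lambda k\tau_1\le\eta$, so that $r_0(\tau_1)\ge1-\eta$. Then choose $\bar\tau$ so large that $r_0(\bar\tau)\le\eta$ for all $p$. The decisions taken after $\tau_1$ are divided in proportion to $\tilde\Phi(p)$, whose normalization is within $2\eta$ of $\Phi(p)$. Hence $|r(\bar\tau)-\Phi(p)|\le5\eta$.

*Step 3: generating the controls.* On $[0,\bar\tau]$ the solution of (11) depends continuously on the controls in the supremum norm, uniformly in $p$, by Gronwall's inequality. Replace each control by a sufficiently close approximation from Lemma 4.1. Then all $\xi_i$ and $X_i$ lie in $[\theta/2,\,1-\theta/2]$, while $r_0(\bar\tau)\le2\eta$ and $|r(\bar\tau)-\Phi(p)|\le6\eta$.

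Besides $z$ and $r$, the resulting autonomous system has
$$D=7(3k+1)+k+1=22k+8$$
variables. Take $y_i=\xi_i-\frac12$ and $y_{k+i}=X_i-\frac12$ for $1\le i\le k$. The other variables are bounded uniformly in $p$. Divide them by a constant large enough to bring them into $[-1/4,1/4]$, and take the results as the remaining $y_a$.

After these affine substitutions the system is a program satisfying the hypothesis of Theorem 3.2. That theorem gives an automaton with $|x^\infty(p)-\Phi(p)|\le9\eta$ on $E$. Since $D$ depends only on $k$ and $\eta$ is arbitrary, (iii) follows. □

### THE MATCHING LAW

A small change makes the same bees match, in expectation, when they are tested alone.

THEOREM 4.2. *In the setting of Theorem* 2.4, *let $\Phi$ be continuous and let $\eta>0$. There is a settling automaton with at most $M_k\kappa^{-1}\log(1/(\delta\theta))$ states such that*

(i) *$|x^\infty(p)-\Phi(p)|\le\eta$ for all $p\in E$;*

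(ii) *a single bee facing fixed success probabilities $p_1,\dots,p_k\in(0,1)$ settles in patch $i$ with probability exactly $p_i/\sum_jp_j$.*

*Proof.* In the operation that sets $R:=i$, require also that $\mathrm{Trial}_i=+1$. This multiplies the equations for $r_i$ in (4) and (8) by $p_i(z)$, and leaves the proof of Theorem 3.2 unchanged.

Let $\Phi^*(p)$ be the distribution proportional to $(\Phi_i(p)/p_i(x^0))_i$. It is a continuous target with values in $\Delta_{\delta\theta}$. Apply the construction above to $\Phi^*$, with $\delta\theta$ in place of $\theta$. After time $\tau_1$ in Step 2 we have $z=x^0$. So the decisions are divided, up to an arbitrarily small error, in proportion to $\Phi_i^*(p)p_i(x^0)$, that is, to $\Phi_i(p)$. This gives (i).

With fixed success probabilities every test is a fair coin. The decision operations for the $k$ patches are begun with equal probabilities, and the one for patch $i$ succeeds with probability $p_i/2$. This gives (ii). □

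Statement (ii) concerns the expected long-run shares of visits. Each individual bee eventually stays in one patch.

## 5. The Limits of Bounded Memory

The results of this section apply to automata that need not be settling. Let $P$ be a stochastic matrix on $m$ states and let $K\ge1$. Call a process $(X_t)$ *$K$-close to $P$* if, given any past, the probability of moving to a state $s$ lies between $P(X_t,s)/K$ and $KP(X_t,s)$.

LEMMA 5.1. *Let $(X_t)$ be $K$-close to $P$, let $A$ be a set of states, and let $0<b<1$. Then $(1-b)\sum_tb^t\Pr(X_t\in A)$ is within a factor $K^{2m}$ of its value for the Markov chain $P$ with the same initial distribution.*

*Proof.* We use the Markov chain tree theorem (see Anantharam & Tsoucas, 1989). In a finite chain with one closed class, the stationary probability of $s$ is proportional to the sum, over the spanning trees directed towards $s$, of the product of the transition probabilities on the edges. If two such matrices agree entry by entry within a factor $K$, their stationary probabilities therefore agree within a factor $K^{2m}$ (cf. O'Cinneide, 1993).

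At each state the permitted rows form a polytope. So maximizing or minimizing the discounted sum is a finite discounted decision problem, and it has an optimal stationary policy (Blackwell, 1962). We may thus assume that $(X_t)$ is a Markov chain with a matrix $Q$ within a factor $K$ of $P$.

The discounted sum is then the stationary probability of $A$ for the chain that follows $Q$ with probability $b$ and restarts from the initial distribution otherwise. This chain has one closed class, and its matrix is within a factor $K$ of the corresponding matrix for $P$. □

From now on let $P=(T^0+T^1)/2$. If all success probabilities lie within $g\le1/4$ of $1/2$, then the state of a bee is $K$-close to $P$ with $K=1/(1-2g)\le e^{3g}$. In any two such situations, the expected discounted shares of visits to patch 1 agree within a factor
$$e^{12gm}. \tag{12}$$

For a single bee this gives a bound of the kind found by Cover & Hellman (1970). Take $g=1/(20m)$, so that the factor (12) is less than 2. Let either patch 1 or patch 2 have probability $\frac12+g$, and let all other patches have $\frac12-g$. In one of the two cases at least a third of the visits go, in the long run and in expectation, to inferior patches. The bee then loses at least $1/(30m)$ per visit.

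### WEAK COMPETITION

Let $0<\kappa\le1/4$ and $0<\theta\le1/(2k)$. We consider the two environments
$$p_i(x)=\tfrac12+\kappa(x_i^*-x_i), \tag{13}$$
in which $x^*$ gives the share $1-(k-1)\theta$ to patch 1, respectively to patch 2, and the share $\theta$ to every other patch. Both belong to case (a) of Corollary 2.5, and their IFD is $x^*$.

THEOREM 5.2. *If an automaton with $m$ states has $\limsup_t|x(t)-x^*|\le\theta/2$ in both environments* (13), *then*
$$m\ge\frac{1}{12\kappa}\log\frac1{3\theta}.$$

*Proof.* In the first environment $\liminf x_1(t)\ge1/2$. In the second, $\limsup x_1(t)\le3\theta/2$. Apply (12) with $g=\kappa$ and let the discount factor tend to 1. We obtain $1/2\le e^{12\kappa m}\cdot3\theta/2$. □

Thus, for fixed $k$ and $\kappa\le1/4$, the least number of states that yields the IFD to every accuracy is of exact order $\kappa^{-1}\log(1/\theta)$. In particular, neither the competition nor the minimum share can be dropped from Theorem 2.4.

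### IRREVERSIBILITY

Call an automaton *irreducible* if $P$ is irreducible, so that the bee never gives up any of its states for good. The failures strategies of Thuijsman *et al.* (1995) are of this kind.

THEOREM 5.3. *There is an absolute constant $C$ such that every irreducible automaton with $m$ states has, in at least one of the environments* (13),
$$\limsup_{n\to\infty}\frac1n\sum_{t<n}|x(t)-x^*|\ \ge\ e^{-Cm^2}. \tag{14}$$

*Proof.* Let $\pi$ be the stationary distribution of $P$. We have $\mu_{t+1}=\mu_tP_t$, where $P_t$ is within a factor 2 of $P$ and
$$|P_t(s,s')-P(s,s')|\le|x(t)-x^*|\,P(s,s'). \tag{15}$$
We must exclude the possibility that rare bursts of signalling steer the population. For this purpose we first prove that, with $\Gamma=4^{m+1}$ and $H=m(2m^2\Gamma^2)^{m-1}$,
$$\limsup_t\mu_t(s)\le H\pi(s)\qquad\text{for every state }s. \tag{16}$$

Number the states so that $\pi(1)\ge\dots\ge\pi(m)$, and put $H_j=\limsup_t\mu_t(j)/\pi(j)$. Then $H_1\le m$. Fix $j\ge2$ and let $A=\{j,\dots,m\}$.

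For the chain $P$ and states $a,b\in A$, let $h(a,b)$ be the probability, starting from $a$, of visiting $b$ before leaving $A$. Let $f(b)>0$ be the probability, starting from $b$, of leaving $A$ before returning to $b$. The expected length of a stay in $A$ that begins at $a$ is $l(a)=\sum_bh(a,b)/f(b)$, and
$$\pi(A)=\sum_{i\notin A,\ a\in A}\pi(i)P(i,a)\,l(a). \tag{17}$$

Both $h$ and $f$ are absorption probabilities in chains with at most $m+1$ states. By Lemma 5.1, with the discount factor tending to 1, they change by a factor of at most $\Gamma$ for any process that is 2-close to $P$.

Let $q_n(a)$ be the supremum, over such processes started at $a$, of the probability of being in $A$ at all times $0,\dots,n$. On this event some state of $A$ is visited more than $n/m$ times. Therefore
$$q_n(a)\le\sum_{b\in A}\Gamma h(a,b)\left(1-\frac{f(b)}\Gamma\right)^{\lfloor n/m\rfloor},\qquad\text{and so}\qquad\sum_nq_n(a)\le m\Gamma^2\,l(a).$$
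Decomposing according to the last entrance into $A$, we find
$$\mu_t(A)\le\max_aq_t(a)+2\sum_{n=0}^{t-1}\ \sum_{i\notin A,\ a\in A}\mu_{t-n-1}(i)P(i,a)\,q_n(a).$$
Since the $q_n(a)$ are summable, (17) gives $\limsup_t\mu_t(A)\le2m\Gamma^2\pi(A)\max_{i<j}H_i$. Also $\pi(A)\le m\pi(j)$. Hence $H_j\le2m^2\Gamma^2\max_{i<j}H_i$, which proves (16).

Now let $d$ be the left-hand side of (14). Along a subsequence, the time averages of $\mu_t(s)$ and of $\mu_t(s)P_t(s,s')$ converge. Write their limits as $\bar\mu(s)$ and $\bar\mu(s)Q(s,s')$, taking $Q(s,\cdot)=P(s,\cdot)$ if $\bar\mu(s)=0$. Then $Q$ is stochastic and within a factor 2 of $P$, and $\bar\mu Q=\bar\mu$. By the tree theorem $\bar\mu\ge4^{-m}\pi$. Together with (15) and (16), this gives
$$|Q(s,s')-P(s,s')|\le4^mHd\,P(s,s').$$

Suppose that $4^mHd\le1/(100m)$. The tree theorem then shows that $\bar\mu$ and $\pi$ agree within a factor $1.03$. Since $|\bar\mu(S_1)-x_1^*|\le d\le0.01$, it follows that $|x_1^*-\pi(S_1)|\le0.04$.

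But $\pi$ is the same in the two environments, while their values of $x_1^*$ differ by $1-k\theta\ge1/2$. So in one of them $d>1/(100m4^mH)$, which gives (14). □

## 6. Discussion and Related Literature

### LEARNING WITH FINITE MEMORY

The limits of a single automaton were established by Hellman & Cover (1970) and Cover & Hellman (1970); Berg *et al.* (2023) survey later work. These limits disappear if the transition rule may depend on the calendar time (Cover, 1968). Our bees have no such calendar. They count only the stages of a round, and that count is included in their states. In the classical collectives of automata of Tsetlin (1973), optimality is approached by letting the depth of memory grow.

The closest earlier result known to us is due to Dornhaus *et al.* (2018), who allocate ants to tasks under noisy binary feedback. Their ants also work in synchronized phases and vary the loads on purpose. Constant memory gives them an accuracy determined by the noise. Improving it by a factor $\eta$ takes order $\log(1/\eta)$ bits, that is, polynomially many states in $1/\eta$. They prove a corresponding lower bound when all states are mutually reachable. Their feedback model differs from ours. In our model, Theorems 2.4 and 5.3 show that mutual reachability is a real restriction: without it the memory need not grow at all.

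Payoff-based rules for games (Young, 2009; Marden *et al.*, 2009) keep a benchmark payoff in memory, and Marden *et al.* handle noise by averaging over long periods. Wilkerson (2026) obtains the approximate shape of the IFD in simulations of a swarm whose members recruit their neighbors directly.

### COMPETITION AS COMMUNICATION

Boursier & Perchet (2019) use collisions to pass messages in bandit problems with several players, whose memory is not restricted. Populations of finite automata that read each other's states can compute (Angluin *et al.*, 2006) and can use collective oscillations as signals (Dudek & Kosowski, 2017). Chemical reaction networks can integrate polynomial differential equations (Fages *et al.*, 2017). Theorem 3.2 shows that direct contact is unnecessary. Full and empty flowers suffice, although their dependence on crowding is unknown.

Several components of the construction are borrowed. System (6) is a ring oscillator of the type studied by Glass & Pasternack (1978). Periodically erasing and restarting an unstable amplifier is the principle of Armstrong's (1922) super-regenerative receiver. Representing a number by the average of a binary output under feedback goes back to the modulators of Inose *et al.* (1962). Universal differential equations are due to Rubel (1981) and Boshernitzan (1986), and Bournez & Pouly (2020) obtained a version on the whole line.

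### BOUNDED RATIONALITY

Our results support the thesis of Thuijsman *et al.* (1995) that competition lets boundedly rational foragers do almost optimally, and they determine how much competition a given memory requires. They also qualify the connection with the Matching Law. By Theorem 4.2, matching in expectation in the laboratory is compatible with every continuous target in the field. By itself it therefore says nothing about whether the population reaches the IFD.

The theorems describe what foraging automata can do, and we do not suggest that real bees use the signalling strategy. Complexity is measured only by the number of states, and our constant $M_k$ is large and exponential in $k$. A general target is encoded in finely tuned transition probabilities. Some such encoding is unavoidable, since there are only finitely many deterministic automata of a given size. We have given no useful bounds on the time or the number of bees required.

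The bees also start together and face an environment that does not change. Theorem 5.3 shows that a bee which keeps all its options open must pay for accuracy with memory. We do not know the exact price, nor whether Theorem 2.4 remains true for bees that are not synchronized.
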